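\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{One Dish or All Dishes: The Budgets for Which the Indian Buffet Game Can Be Solved}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Indian Buffet Game of Jiang, Chen, Gao and Liu, $N$ customers take turns requesting at most $L$ out of $M$ dishes, and a dish loses value as more customers share it. The known algorithms for its subgame perfect equilibrium are exponential recursions. In this paper, we determine the budgets $L$ for which the equilibrium can be found efficiently. For $L=1$ and arbitrary customer-specific utilities, we show that backward induction can be replaced by an ascending auction whose bids are the amounts of crowding that customers will tolerate. One auction, with at most $N^2$ rejections, gives the final load of every dish and the decision of the next customer. The unconstrained case $L\ge M$ follows in closed form. For every other budget, including $L=2$ and $L=M-1$, we prove that the problem is PSPACE-complete. Finally, we prove that for $M=2L+1$ it is PSPACE-complete even when all customers are identical, that is, for symmetric congestion games on a uniform matroid.
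\end{abstract}

\section{Introduction}

A user who selects a shared resource, such as a wireless channel, has to predict how many others will select it afterwards. Jiang, Chen, Gao and Liu \cite{ibg} introduced the Indian Buffet Game to model this situation when each user may select up to $L$ resources. They find the subgame perfect equilibrium by recursions over the later customers' decisions. Storing intermediate results makes these recursions polynomial when the number of dishes is fixed or the budget does not bind. Otherwise there are exponentially many load vectors, already for $L=1$. Since the equilibrium has to be recomputed after every belief update, it is natural to ask for which budgets the recursion can be avoided.

With $L=1$ the game is a sequential crowding game. Milchtaich \cite{mil} showed that, for generic payoffs, its backward induction path is a pure Nash equilibrium of the simultaneous game. There may be many such equilibria, and we know of no polynomial algorithm that finds the one selected by backward induction. Explicit solutions are known for customers with a common utility function \cite{crg,gs}. On the negative side, Paes Leme, Syrgkanis and Tardos \cite{pst} proved PSPACE-completeness for general congestion games and for scheduling on unrelated machines. Correa, de Jong, de Keijzer and Uetz \cite{cjku} proved NP-hardness for symmetric network games with two players. Those games have weights or structured strategy sets. The Indian Buffet Game has neither, and its simultaneous version can be solved in polynomial time for every budget \cite{arv}.

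Our algorithm draws on deferred acceptance \cite{gale} and on its extensions to salaries and contracts \cite{kc,hm}. Lemma \ref{stable} adapts the classical optimality and rural hospitals theorems, and Lemma \ref{commit}(c) adapts the truncation argument for strategy-proofness in \cite{hm}. The closest algorithm is that of Kawase, Yamaguchi and Yokoi \cite{kyy}, who also run deferred acceptance repeatedly and fix one decision each time. They study a different game, with irrevocable job offers, which is tractable when one side's lists have length at most two and PSPACE-complete for length three. Here the length of the lists is unrestricted.

Our contributions are the following.
\begin{enumerate}
\item For $L=1$, we construct a matching market whose stable states have the equilibrium loads. This gives a polynomial algorithm for all sequential crowding games. It also extends the threshold structure found in \cite{ibg} for $L\ge M$ to heterogeneous customers.
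\item For every budget with $2\le L\le M-1$, we prove PSPACE-completeness, even for affine utilities with small coefficients.
\item We prove PSPACE-completeness for identical customers. This strengthens the congestion game result of \cite{pst} to symmetric games in which the only constraint is the number of resources.
\end{enumerate}

Section II describes the model. Sections III, IV and V prove the three results in turn. Section VI gives an example and Section VII concludes.

\section{System Model}

\subsection{Game Formulation}

We consider one time slot of the game in \cite{ibg}, so that beliefs are fixed.
\begin{itemize}
\item \emph{Players}: customers $1,\dots,N$ move in this order, and each observes all earlier moves.
\item \emph{Strategies}: a customer requests a set of at most $L$ of the dishes $1,\dots,M$, possibly the empty set. The \emph{load} $N_j$ is the total number of requests for dish $j$.
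\item \emph{Utility function}: a request $S$ gives customer $i$ the payoff $\sum_{j\in S}U_{i,j}(N_j)$, where $U_{i,j}(1)\ge\dots\ge U_{i,j}(N)$.
\end{itemize}
The input is the table of rational numbers $U_{i,j}(k)$, written in binary. In \cite{ibg} these numbers are expectations over a random dish quality, and utility increases with quality. Every table arises in that way. Indeed, let dish $j$ have quality $j$ or $-j$ with equal probability, and let customer $i$ value quality $\pm j$ at load $k$ by $U_{i,j}(k)\pm j\Delta$, for a large $\Delta$.

\subsection{The Prediction Problem}

Throughout, an \emph{equilibrium} is a pure subgame perfect Nash equilibrium. In the \emph{canonical} equilibrium, a customer with several optimal requests $S$ takes the one that minimizes $\sum_{j\in S}2^j$.

\begin{definition}
Given a game, a dish $j$ and an integer $k$, the problem \textsc{Load} asks whether $N_j=k$ in the canonical equilibrium.
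\end{definition}

Depth-first search of the game tree shows that \textsc{Load} is in PSPACE. In our hard instances all equilibria give the same answer, so hardness does not depend on the tie-breaking rule.

\section{Indian Buffet Game with Unit or Unlimited Budget}

Let $L=1$, and represent the empty request by a dish $0$ with $U_{i,0}\equiv0$. Let $\succ_i$ order the pairs $(j,k)$, $0\le j\le M$, $1\le k\le N$, by decreasing $U_{i,j}(k)$, with ties going to the lexicographically smaller pair. Then $(j,k)\succ_i(j,k+1)$. In the canonical equilibrium, customer $i$ chooses the dish $j$ for which the pair formed by $j$ and its resulting final load is $\succ_i$-best.

\subsection{Ascending Auction Algorithm}

A \emph{bid} $(i,j,k)$ consists of a customer $i$, a dish $j$ and a \emph{level} $k\in\{1,\dots,N\}$. It says that $i$ accepts $j$ at load up to $k$. Among bids on the same dish, $(i,j,k)$ \emph{outranks} $(i',j,k')$ if $k>k'$, or if $k=k'$ and $i<i'$.

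A \emph{market} gives each customer an ordered list of his own bids, containing at least one of level $N$. A \emph{state} $\sigma$ selects one bid from each list, and the selected bids are \emph{held}. We write $N_j(\sigma)$ for the number of held bids on $j$.

\begin{definition}
A bid of level $k$, held or not, is \emph{blocked} in a state if at least $k$ held bids outrank it. Its owner's held bid may be one of these. A state is \emph{stable} if no held bid is blocked and every bid listed above a held bid is blocked.
\end{definition}

The lowest-ranked held bid on $j$ is outranked by $N_j(\sigma)-1$ held bids. Hence the first stability condition says exactly that every held bid has level at least the load of its dish.

\begin{algorithm}
\caption{Ascending auction}\label{auction}
\begin{algorithmic}
\STATE Each customer holds the first bid on his list.
\WHILE{the lowest-ranked held bid on some dish has level smaller than the load of that dish}
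\STATE Reject one such bid.
\STATE Let its owner hold the next bid on his list.
\ENDWHILE
\RETURN the current state
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{stable}
Every run of Algorithm \ref{auction} ends in a state $\sigma$ such that:
\begin{itemize}
\item[(a)] $\sigma$ is stable;
\item[(b)] in no stable state does a customer hold a bid listed above his bid in $\sigma$;
\item[(c)] every stable state has the same loads as $\sigma$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
A bid of level $N$ is never rejected, so no list runs out and the algorithm stops.

(a) At the end no held bid is blocked. A bid is blocked immediately after its rejection, so it suffices to show that a blocked bid $\beta$, of level $k$, stays blocked. The number of held bids outranking $\beta$ can fall only when one of them, $\beta'$, is rejected. The level of $\beta'$ is some $k'\ge k$. At least $k'$ remaining held bids outrank $\beta'$, and they all outrank $\beta$.

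(b) Let $\tau$ be stable. Suppose that a bid held in $\tau$ is rejected, and let $\beta$, of level $k$, be the first. Just before this rejection, every customer holds his bid in $\tau$ or one listed above it, and at least $k$ held bids outrank $\beta$. If all of these are held in $\tau$, then $\beta$ is blocked in $\tau$. Otherwise one of them is blocked in $\tau$. It has level at least $k$ and outranks $\beta$, so again $\beta$ is blocked in $\tau$. This contradicts stability.

(c) Let $\tau$ be stable and fix a dish $j$. By (b), either all bids held on $j$ in $\sigma$ are held in $\tau$, or one of them is blocked in $\tau$. Each has level at least $N_j(\sigma)$, so in both cases $N_j(\tau)\ge N_j(\sigma)$. Both load vectors sum to $N$, so they are equal.
\end{IEEEproof}

By (a) and (b), all runs end in the same state. We call it the \emph{outcome} of the market.

\subsection{Subgame Perfect Nash Equilibrium}

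For a history $h=(j_1,\dots,j_{i-1})$, define the market $\mathcal M(h)$ as follows. Each customer $t<i$ lists only the bid $(t,j_t,N)$. Each customer $t\ge i$ lists all his bids in the order $\succ_t$. Let $\mathbf N(h)$ be the load vector of the outcome.

\begin{lemma}\label{commit}
Suppose that customer $i$ holds $(i,j^*,k^*)$ in the outcome $\sigma$ of $\mathcal M(h)$. Then:
\begin{itemize}
\item[(a)] $k^*=N_{j^*}(h)$;
\item[(b)] $\mathbf N(h,j^*)=\mathbf N(h)$;
\item[(c)] $(j^*,k^*)\succ_i(j,N_j(h,j))$ for every $j\ne j^*$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
We start with an observation. Take a stable state of $\mathcal M(h)$ or $\mathcal M(h,j)$ in which $i$ is on a dish with load $k$. Change his level to any value in $\{k,\dots,N\}$. Then no held bid becomes blocked, because all levels remain at least the loads. Moreover, every blocked bid of a customer $t>i$ stays blocked. For if such a bid is on the dish of $i$, its level is at most $k$, so the bid of $i$ outranks it both before and after the change. Customers $t<i$ list only one bid. Thus, to verify stability after the change, we need only check the bids that $i$ lists above his new bid.

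(a) Put $k=N_{j^*}(h)$, so that $1\le k\le k^*$. If $k<k^*$, lower the level of $i$ in $\sigma$ to $k$. The bids above $(i,j^*,k)$ were blocked in $\sigma$. Those on other dishes are unaffected, and those on $j^*$ have level below $k$ and are still outranked by his held bid. The new state is therefore stable, contrary to Lemma \ref{stable}(b).

(b) Raising the level of $i$ in $\sigma$ to $N$ gives a stable state of $\mathcal M(h,j^*)$. Now apply Lemma \ref{stable}(c).

(c) Put $k=N_j(h,j)$ and suppose that $(j,k)\succ_i(j^*,k^*)$. Introduce a new dish $\bot$. Let $\mathcal M'$ be $\mathcal M(h)$ with the list of $i$ replaced by
\[
(i,j,k),\ (i,\bot,N).
\]
Lowering the level of $i$ to $k$ in the outcome of $\mathcal M(h,j)$ gives a stable state of $\mathcal M'$ in which $\bot$ has load $0$.

Next, let $\mathcal M''$ be $\mathcal M(h)$ with the list of $i$ cut off after $(i,j,k)$ and followed by $(i,\bot,N)$. A run on $\mathcal M(h)$ eventually rejects $(i,j,k)$. The rejections up to and including this one also begin a run on $\mathcal M''$. Hence, in the outcome of $\mathcal M''$, customer $i$ holds $(i,\bot,N)$ and $(i,j,k)$ is blocked. This outcome is thus a stable state of $\mathcal M'$ in which $\bot$ has load $1$. The two stable states contradict Lemma \ref{stable}(c).
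\end{IEEEproof}

\begin{theorem}\label{unit}
Let $L=1$. After any history $h$, the canonical equilibrium leads to the final loads $\mathbf N(h)$, and the next customer requests the dish on which he bids in the outcome of $\mathcal M(h)$. Both can be computed with $O(NM+N^2\log(M+N))$ operations, and $N$ auctions give the whole equilibrium path.
\end{theorem}
\begin{IEEEproof}
We use backward induction. The statement about loads is trivial for complete histories. Suppose it holds for every $(h,j)$. Then requesting $j$ gives customer $i$ the pair $(j,N_j(h,j))$. By Lemma \ref{commit}(a) and (b), this pair is $(j^*,k^*)$ when $j=j^*$. By Lemma \ref{commit}(c), it is worse for every other $j$. So he requests $j^*$, and the final loads are $\mathbf N(h,j^*)=\mathbf N(h)$.

A rejected bid $(t,j,k)$ is blocked in the outcome, so $k\le N_j(h)$. Each customer is therefore rejected at most $\sum_jN_j(h)=N$ times. Keep a heap of held bids for each dish, and for each customer a heap containing his lowest unused level on each dish. Building the heaps takes $O(NM)$ operations, and each rejection takes $O(\log(M+N))$.
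\end{IEEEproof}

\subsection{Unlimited Budget}

\begin{corollary}\label{all}
Let $L\ge M$ and fix a dish $j$. Let $t_i$ be the number of $k\in\{1,\dots,N\}$ with $U_{i,j}(k)>0$. In the canonical equilibrium,
\begin{equation}\label{hindex}
N_j=\max\{k\ge0:\ |\{i:t_i\ge k\}|\ge k\}.
\end{equation}
All customers with $t_i>N_j$ request the dish, and the remaining places go to the earliest customers with $t_i=N_j$.
\end{corollary}
\begin{IEEEproof}
As observed in \cite{ibg}, backward induction separates over the dishes, so we may assume $M=L=1$. Let $k$ be the equilibrium load of the dish. It is also the load in every market $\mathcal M(h)$ along the equilibrium path.

Consider a customer $i$ who has not yet moved in such a market. His bids on the dish of level at most $t_i$ precede all his bids on dish $0$, and the others follow $(i,0,N)$. So if he is on the dish in the outcome, then $t_i\ge k$. If $t_i>k$, he must be on the dish, because his bid of level $k+1$ cannot be blocked. For the empty history, these two facts give (\ref{hindex}).

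Finally, suppose that a customer with $t_i=k\ge1$ declines at his turn. Then his bid of level $k$ is outranked by $k$ held bids. They belong to earlier requesters and to later customers whose thresholds exceed $k$. These customers fill all $k$ places, so no later customer with threshold $k$ requests the dish.
\end{IEEEproof}

\section{Indian Buffet Game with Intermediate Budget}

With two dishes, a customer can use one request to influence the load of the other. We isolate this effect in an auxiliary game and then embed that game at every remaining budget.

\subsection{A Token Game}

Let $\Phi$ be a fully quantified Boolean formula in prenex conjunctive normal form, with at least one clause. Deciding whether $\Phi$ is true is PSPACE-complete \cite{sm}.

Create a \emph{site} for each of the two literals of each variable, a site for each clause, and two sites $\mathsf T$ and $\mathsf F$. Each player in turn puts a token on one of his \emph{allowed} sites. Let $y_j$ be the final number of tokens on site $j$. A player $i$ who chooses $o$ receives $w_{i,o}-y_o$. If he has a \emph{stake} in a site $s$, he also pays $\lambda y_s$, where $\lambda>0$ is fixed. The players move in the following order.
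\begin{enumerate}
\item Each variable, in quantifier order, has a \emph{setter}. He is allowed its two literals, with $w=0$. His stake is $\mathsf F$ if the variable is existential and $\mathsf T$ otherwise. The literal he leaves empty is regarded as true.
\item The \emph{challenger} is allowed all clause sites, with $w=0$. His stake is $\mathsf T$.
\item Each clause has a \emph{defender}. He is allowed its site ($w=2/3$), its literals ($w=1/3$) and $\mathsf F$ ($w=0$).
\item Each variable has a \emph{sweeper}. He is allowed its two literals ($w=1/3$) and $\mathsf T$ ($w=0$).
\end{enumerate}

\begin{lemma}\label{token}
In every equilibrium, $y_{\mathsf T}=1$ if $\Phi$ is true and $y_{\mathsf T}=0$ otherwise.
\end{lemma}
\begin{IEEEproof}
A sweeper who finds one of his literals empty takes an empty literal, since nobody can join him there. Likewise, a defender who finds his clause site empty takes it.

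Fix any moves of the setters and the challenger, and consider the defender of the challenged clause. If he takes a true literal, exactly one sweeper finds both of his literals occupied. That sweeper prefers $\mathsf T$, worth $-1$, to a literal, worth $-5/3$. So a true literal gives the defender $-2/3$. In comparison, $\mathsf F$ gives him $-1$, his clause site gives $-4/3$, and a false literal gives at most $-5/3$.

Hence $(y_{\mathsf T},y_{\mathsf F})$ is $(1,0)$ if the challenged clause is satisfied and $(0,1)$ otherwise. In both cases the setters and the challenger stay alone on their sites, so only their stakes matter. The challenger therefore picks a false clause whenever there is one. Existential setters prefer a satisfying assignment and universal setters prefer a falsifying one. Backward induction over the setters now evaluates $\Phi$.
\end{IEEEproof}

\subsection{PSPACE-Completeness}

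\begin{theorem}\label{middle}
Let $L(M)$ be computable in time polynomial in $M$, with $2\le L(M)\le M-1$ for all large $M$. Then \textsc{Load} is PSPACE-complete for games with budget $L(M)$. This holds for strictly decreasing affine utilities with polynomially bounded integer coefficients.
\end{theorem}
\begin{IEEEproof}
The customers are the players of the token game. In the first two cases, put $A=10MN$.

\emph{Case 1: $L=2$.} The dishes are the sites and one extra dish. A customer's \emph{anchor} is his stake if he has one, and the extra dish otherwise. It is never one of his allowed sites. Let $\mu_j$ be the number of customers with anchor $j$, and set
\[
U_{i,j}(k)=\begin{cases}
2A-k,& j\text{ is his anchor},\\
A+w_{i,j}+\mu_j-k,& j\text{ is allowed},\\
-k,&\text{otherwise}.
\end{cases}
\]
Whatever the loads, a request for the anchor and one allowed site beats every request of another form. So only such requests are made, in any subgame. When all customers make them, $N_j=\mu_j+y_j$. Up to constants, the payoffs are then those of the token game with $\lambda=1$.

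\emph{Case 2: $L=M-1$.} The dishes are the sites, and
\[
U_{i,j}(k)=\begin{cases}
A-w_{i,j}-k,& j\text{ is allowed},\\
2A-k/2,& j\text{ is his stake},\\
2A-k,&\text{otherwise}.
\end{cases}
\]
Whatever the loads, a request that omits exactly one dish, an allowed site, beats every request of another form. Regard the omission as a token, so that $N_j=N-y_j$. Since $\sum_{j\ne o}y_j=N-y_o$, omitting $o$ pays a constant plus $w_{i,o}-y_o-y_s/2$. The last term is present only for a customer with a stake $s$. This is the token game with $\lambda=1/2$.

In both cases every equilibrium induces an equilibrium of the token game. By Lemma \ref{token}, the load of $\mathsf T$ decides $\Phi$.

\emph{Case 3: general $L(M)$.} Take $A'$ larger than twice the absolute value of any payoff above, plus $N$. A new dish worth $-A'-k$ to everybody is never requested, so adding it increases $M-L$ by one without changing the game. A new dish worth $A'-k$, added together with one unit of budget, is always requested. This increases $L$ by one and preserves $M-L$.

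Choose a large $M_0$, linear in the size of $\Phi$, that bounds the number of dishes in both constructions, and put $M=2M_0$. Either $M-L(M)\ge M_0$ or $L(M)\ge M_0$. In the first event pad Case 1, and in the second pad Case 2, until there are $M$ dishes and the budget is $L(M)$. Multiplying all utilities by $6$ makes the coefficients integers.
\end{IEEEproof}

\section{Indian Buffet Game with Identical Customers}

Section IV gave each customer a role through his own utilities. We now assume $U_{i,j}=U_j$ for all $i$, so that roles can come only from positions in the line.

\subsection{A Common Fund Game}

In a \emph{fund game}, players $1,\dots,n$ spend in turn from a common fund $s$. Player $i$ has a menu $I_i$ of items $(c,v)$, where the price $c$ is a nonnegative integer and the benefit $v$ is a multiple of $1/2$. Every menu contains $(0,0)$. He buys one item that the remaining fund can cover. His payoff is its benefit plus the final leftover $\ell$ of the fund.

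We reduce from sentences
\begin{equation}\label{qss}
\mathsf Q_1\xi_1\cdots\mathsf Q_m\xi_m:\quad \sum_{t=1}^m a_t\xi_t=T,
\end{equation}
where $\mathsf Q_t\in\{\exists,\forall\}$, $\xi_t\in\{0,1\}$, and the integers $a_t\ge1$ and $T$ are in binary. Deciding them is PSPACE-hard \cite{travers}, \cite[Lemma 2]{fj}. In \cite{fj} each quantifier chooses one of two natural numbers, and subtracting the smaller ones gives (\ref{qss}).

\begin{lemma}\label{fund}
From (\ref{qss}) one can construct, in polynomial time, a fund game and an item $j^\circ\in I_1$ such that:
\begin{itemize}
\item[(a)] $s$ is at least the sum of the largest prices in $I_1,\dots,I_{n-1}$;
\item[(b)] in every equilibrium, player $1$ buys $j^\circ$ if and only if (\ref{qss}) is true.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Put $G=1+|T|+\sum_ta_t$. Let $X_t$ be the set of possible residuals $T-\sum_{r\le t}a_r\xi_r$. All of them satisfy $|x|\le G-1$. We say that a sequence of menus \emph{recognizes} a predicate $\Pi$ on $X_t$, with integer parameters $(b,\eta)$ and $b\ge G$, if for each $x\in X_t$ every equilibrium with fund $b+x$ satisfies
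\[
\ell\ge\eta+G\ \text{ if }\Pi(x),\qquad \ell\le\eta-G\ \text{ otherwise}.
\]

In each menu below, exactly one item maximizes $v-c$. Let $C$ be the sum of the largest prices in a sequence of such menus. If the fund is at least $C$, everything is always affordable, and by backward induction each player buys his maximizer of $v-c$. The total spent is then a known integer $E\le C$. We build the sequence from the end.

\emph{Equality.} Take the two menus
\begin{gather*}
\{(0,0),(8G-1,6G)\},\\
\{(0,0),(4G,8G),(12G,24G)\},
\end{gather*}
with fund $12G-1+x$. The second player buys the most expensive affordable item. The leftover is therefore
\[
\begin{array}{l|ccc}
 & x<0 & x=0 & x>0\\\hline
\text{first pays }8G-1 & 4G+x & 0 & x\\
\text{first pays }0 & 8G-1+x & 8G-1 & x-1
\end{array}
\]
Since paying brings the benefit $6G$, the first player pays exactly when $x\ne0$. These menus recognize $x=0$ on $X_m$, with $(b,\eta)=(12G-1,5G)$.

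\emph{Existential quantifier.} Given menus recognizing $\Pi$ on $X_t$, put $\{(0,0),(a_t,0)\}$ in front. The new player can afford both items and maximizes the leftover. So the new sequence recognizes $\Pi(x)\vee\Pi(x-a_t)$ on $X_{t-1}$, with the same parameters.

\emph{Negation.} Given menus recognizing $\Pi$ with parameters $(b,\eta)$, let $Z=C+4G$ and put
\[
\{(0,0),\ (Z,\ b+Z-E-\eta+\tfrac12)\}
\]
in front. Here $v-c$ is not an integer for the second item, so the maximizer is unique. Let the fund be $b+Z+x$. If the new player pays nothing, the leftover is $b+Z+x-E\ge b+3G$. If he pays $Z$, the old game is played with fund $b+x$ and leaves some $\ell\le b+G$. His gain from paying is
\[
\ell-\eta+\tfrac12-x,
\]
which is positive if $\Pi(x)$ and negative otherwise. Thus he pays exactly when $\Pi(x)$ holds, and the new sequence recognizes $\neg\Pi$ with parameters $(b+Z,b+2G)$.

Writing $\forall$ as $\neg\exists\neg$, we obtain menus that recognize (\ref{qss}) on $X_0=\{T\}$. Add one more negation, let $j^\circ$ be its item of positive price, and put $s=b+T$ for the final $b$. This gives (b). The fund exceeds the sum in (a) by $4G+T-\sum_ta_t>0$. There are at most $2m+1$ negations, and each replaces $C$ by $2C+4G$, so all numbers have polynomial length.
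\end{IEEEproof}

\subsection{Construction of the Buffet}

Take the fund game of Lemma \ref{fund}. Let $D$ be the disjoint union of its menus, and let $V=\max_{j\in D}|v_j|$. Define
\[
R_i=2^{n-i}(s+1),\quad \hat s=s+\sum_{i=1}^nR_i,\quad P=\hat s+2V+1.
\]
For $j\in I_i$, put
\[
\hat c_j=c_j+R_i,\qquad \hat v_j=v_j+(n-i)P.
\]
Items of earlier menus are thus more attractive and more expensive. Note that
\begin{equation}\label{super}
R_r>s+\sum_{t>r}R_t\quad\text{for every }r.
\end{equation}
Let $\Lambda=1+\max_j\hat c_j$ and $w_j=\Lambda-\hat c_j\ge1$.

There are $N=n+2$ identical customers. We call them, in order, $n$ \emph{buyers}, the \emph{auditor} and the \emph{last customer}. The budget is $L=|D|+1\ge3$. The dishes are the elements of $D$, a set $B$ of $L$ further dishes, and two dishes $z$ and $g$. Thus $M=2L+1$. The utilities are
\begin{align*}
U_j(k)&=-K-\hat v_j-w_j(k-n)\qquad (j\in D),\\
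U_j(k)&=\begin{cases}1,&k=1,\\-L,&k=2,\\-L-1,&k\ge3\end{cases}\qquad (j\in B),\\
U_z(k)&=H\ \ (k<N),\qquad U_z(N)=0,\\
U_g(k)&=W\ \ (k\le n),\qquad U_g(k)=-W\ \ (k>n).
\end{align*}
To fix the constants, put $\Gamma=L(L+2)$, $\rho=1-L(L-2)$ and
\begin{equation}\label{H}
H=\rho+\tfrac12+\hat s-n\Lambda+\sum_{j\in D}(K+\hat v_j+w_j).
\end{equation}
Choose the integer $K$ so large that
\begin{equation}\label{large}
H>\Gamma,\qquad U_j(k)<-\Gamma\quad(j\in D,\ 1\le k\le N).
\end{equation}
Choose an integer $W>2L\max_{j\ne g,\,k}|U_j(k)|$. Finally, add $2LW$ to all utilities. Every customer then requests exactly $L$ dishes in every subgame, and we leave this constant out of the payoffs. All the constants can be chosen with polynomial length.

The intended play is as follows. Buyer $i$ requests $z$, $g$ and all of $D$ except one dish $j_i$, in which case we say that he \emph{buys} $j_i$. The auditor requests $D\cup\{z\}$. The last customer requests $B$, so that $z$ keeps the value $H$. For such a play, let $y_j$ be the number of buyers of $j$, and put $\ell=\hat s-\sum_i\hat c_{j_i}$. Dish $j\in D$ has load $n+1-y_j$, and $\sum_jw_jy_j=n\Lambda-\hat s+\ell$. By (\ref{H}), the auditor receives
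\begin{equation}\label{aud}
\rho+\tfrac12+\ell.
\end{equation}
With $\kappa=W+K+\rho+\frac12$, buyer $i$ receives
\begin{equation}\label{buy}
\kappa+\ell+\hat v_{j_i}-w_{j_i}(y_{j_i}-1).
\end{equation}
We call a play \emph{successful} if it has the intended form and $\ell\ge0$.

\subsection{Proof of PSPACE-Completeness}

Fix any equilibrium. By the choice of $W$, nobody requests $g$ once it has $n$ requests. Consequently every buyer requests $g$, and receives $W$ from it. From now on we consider only histories in which the buyers request $g$ and the other two customers do not.

\begin{lemma}\label{keepz}
If all predecessors of a customer $i\le n+1$ have requested $z$, then so does he.
\end{lemma}
\begin{IEEEproof}
We ignore the payoff from $g$. Customer $i$ chooses $r$ other dishes, where $r=L-1$ for a buyer and $r=L$ for the auditor. Requesting $z$ and $r-1$ dishes of $B$ guarantees
\begin{equation}\label{safe}
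-(r-1)(L+1)>-rL.
\end{equation}
A request that omits $z$ and meets $D$ pays less than $L-\Gamma=-L(L+1)$, which is worse. It remains to exclude a request for $r$ dishes of $B$.

After such a request, $z$ is worth $H$ to all later customers. The auditor, if he has yet to move, and the last customer then each request $z$ and $L-1$ dishes of $B$. Indeed, this pays at least $H-L(L+1)>L$. A request without $z$ pays at most $L$, and one that contains $z$ and meets $D$ pays less than $H-L(L+1)$.

Suppose that some dish of $B$ has at least two requests when the last customer arrives. The dish of $B$ that he omits is then of this kind. So every dish of $B$ requested by $i$ ends with load at least $2$. Customer $i$ receives at most $-rL$, which is worse than (\ref{safe}). This covers every buyer $i$, since his $L-1$ dishes of $B$ overlap with the auditor's. It also covers the auditor if some buyer has requested a dish of $B$.

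The remaining case is that of the auditor when $B$ is untouched. Requesting all of $B$ pays him $1-L(L-1)$. Suppose instead that he requests $z$ and $L-1$ dishes of $B$. The last customer then takes $z$, the untouched dish of $B$, and $L-2$ of the others. The auditor receives $1-L(L-2)=\rho$, which is more.
\end{IEEEproof}

\begin{lemma}\label{audit}
Consider a history of moves by buyers, all of whom requested $z$. Either the equilibrium continuation gives a successful play, or every buyer receives at most $W+L$. If all $n$ buyers have bought items and $\ell\ge0$, the play is successful.
\end{lemma}
\begin{IEEEproof}
By Lemma \ref{keepz}, the first $n+1$ customers request $z$. To the last customer, $z$ is then worth $0$, an untouched dish of $B$ is worth $1$, and every other dish has negative value. So he requests $B$ if all of $B$ is untouched. Otherwise his request includes $z$, and then every buyer receives at most $W+L$.

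Suppose that no buyer touches $B$, so that each has bought an item. The auditor receives (\ref{aud}) from $D\cup\{z\}$. He receives $\rho$ from $z$ and $L-1$ dishes of $B$. He receives less than $L-\Gamma<\rho$ from $z$ and a mixture of dishes from $B$ and $D$. Since $\ell$ is an integer, he requests $D\cup\{z\}$ if $\ell\ge0$, and touches $B$ otherwise.
\end{IEEEproof}

\begin{theorem}\label{ident}
\textsc{Load} is PSPACE-complete for games with identical customers, strictly decreasing utilities and $M=2L+1$.
\end{theorem}
\begin{IEEEproof}
Call a history of $i\le n$ moves \emph{regular} if each buyer $t\le i$ has bought an item of $I_t$, and if $\ell\ge0$ in the case $i=n$. When all buyers use their own menus, $\ell=s-\sum_tc_{j_t}$. By Lemma \ref{fund}(a), regular histories therefore correspond exactly to histories of the fund game. In particular, each one of length less than $n$ has a regular extension.

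We show by backward induction on $i$ that buyer $i$ extends any regular history of length $i-1$ regularly. Suppose first that he makes a regular move $j_i$. By the induction hypothesis and Lemma \ref{audit}, the play is successful and the purchased items are distinct. By (\ref{buy}), he receives
\begin{equation}\label{reg}
\kappa+\ell+\hat v_{j_i}\ \ge\ \kappa+(n-i)P-V.
\end{equation}
Taking $k=n$ in (\ref{large}) gives $K+\hat v_{j_i}>\Gamma$. So his payoff also exceeds $W+\rho+\Gamma>W+L$.

Now consider an irregular move. If it omits $z$, it pays at most $W+L$. By Lemma \ref{audit}, the same bound holds whenever the play is not successful. So assume that the play is successful, and let his item lie in $I_r$.
\begin{itemize}
\item If $r<i$, then $\ell\le s+\sum_{t\ge i}R_t-R_r<0$ by (\ref{super}), a contradiction.
\item If $r=i$, the move was regular, again a contradiction.
\item If $r>i$, then (\ref{buy}) is at most $\kappa+\hat s+V+(n-i-1)P$. This is less than (\ref{reg}), by the choice of $P$.
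\end{itemize}
Thus irregular moves are strictly worse, and the induction is complete.

On regular histories, buyer $i$ receives $v_{j_i}+\ell$ plus a constant. Our equilibrium therefore induces an equilibrium of the fund game. By Lemma \ref{fund}(b), dish $j^\circ$ has load $n$ if (\ref{qss}) is true and load $n+1$ otherwise.

To make the utilities strictly decreasing, subtract $k/(4LN)$ from every $U_j(k)$. The original payoffs are multiples of $1/2$, and each falls by at most $1/4$. All strict comparisons are preserved. Hence every equilibrium of the new game is an equilibrium of the old one, and the conclusion still holds.
\end{IEEEproof}

The homogeneous case of \cite[Section IV]{ibg} assumes both a common utility function and a common state for all dishes. By the realization in Section II, the games of Theorem \ref{ident} satisfy the first assumption. Differences between the dish states alone are thus enough for hardness.

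\section{An Illustrative Example}

Let $L=1$. Take three dishes $a,b,c$ and three customers whose orders begin
\begin{align*}
X&:\ (a,1)\succ(b,1)\succ(c,1),\\
Y&:\ (a,1)\succ(b,1)\succ(b,2),\\
Z&:\ (b,1)\succ(a,1)\succ(a,2).
\end{align*}
For the line $X,Y,Z$, the auction rejects $(Y,a,1)$, $(Z,b,1)$, $(Z,a,1)$, $(X,a,1)$, $(Y,b,1)$ and $(X,b,1)$. Its outcome consists of $(X,c,1)$, $(Y,b,2)$ and $(Z,a,2)$. So $X$ requests $c$, and all three loads are $1$. Once $X$ is fixed on $c$, the next auction rejects nothing, and $Y$ requests $a$, followed by $Z$ on $b$. The first auction thus gives the correct loads and the correct first move, but the later moves require new auctions.

For the line $Y,X,Z$, the first outcome consists of $(Y,b,1)$, $(X,c,1)$ and $(Z,a,2)$. Customer $Y$ now obtains $(b,1)$ in place of $(a,1)$. The advantage of moving early, observed for identical customers in \cite{ibg}, can therefore be reversed for heterogeneous customers, even with a unit budget.

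\section{Conclusion}

We determined how the budget governs the complexity of the Indian Buffet Game. If customers may take one dish or all dishes, an ascending auction finds the equilibrium in polynomial time. For every budget in between, predicting the load of a single dish is PSPACE-complete. Hardness persists for identical customers when $M=2L+1$. That last reduction uses a growing budget and exponentially large utilities, and we leave open the case of identical customers with a fixed budget $L\ge2$ or with utilities written in unary.

\end{document}
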